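\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\1}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{The Exact Minimax Risk of Regression Trees\\ with Many Independent Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree has to learn which predictors to split on and where to split them. Existing risk bounds measure the cost of this search up to constants or logarithms. We determine it to first order. Consider $n$ observations, $p$ independent uniform predictors, standard Gaussian noise and squared error averaged over the design points. We show that the minimax risk over trees with $K\geq 3$ leaves and heights bounded by a constant is asymptotic to
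\[
\frac{2}{n}\left\{(K-1)\log p+\left\lfloor\frac{K-1}{2}\right\rfloor\log_+\frac{n}{Kp}\right\},
\]
provided that $K\log(2p)=o(n)$ and $\min(p,K)\log(pn)=(pn/K)^{o(1)}$. The factor $\min(p,K)$ can be dropped from this condition for trees with at most $2\log_2 n$ distinct predictors on each path. The formula has a phase transition at $p=n/K$, beyond which the unknown cut points cost nothing to first order. It also holds for bounded sums of trees with $K-1$ splits in total, when $\min(p,K)$ is replaced by $K$ in the condition. One Bayesian estimator, which is not told $K$, attains all these risks and satisfies an oracle inequality at every bounded regression function. The proof shows that the factor $\log n$ is caused only by repeated splits on the same predictor.
\end{abstract}

\section{Introduction}

Regression trees \cite{cart} and their Bayesian versions \cite{cgm98,cgm10} fit a step function on a partition that is learned from the data. If the partition were given, a tree with $K$ leaves could be estimated with risk $K/n$. Any risk beyond this is the price of searching for the splits. That price determines how strong a feature must be before a tree can find it, and it is the benchmark for every pruning rule and every prior on trees.

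Van der Pas and Ro\v{c}kov\'a \cite{vdpr} began the study of posterior concentration for regression trees by asking how close a Bayesian histogram comes to an oracle that knows the jumps. For one predictor and balanced partitions, they bounded the loss by logarithmic factors. Their argument counts the partitions that the prior can produce, and such counts underlie most later bounds. A split can be placed in about $pn$ ways. The analogy with sparse normal means then suggests that each split adds about $2\log(pn)/n$ to the risk.

This suggestion is wrong, because most of the partitions being counted are statistically almost the same. A cut point contributes its full $\log n$ only when a second cut on the same predictor lies next to it, and the second cut then has no freedom to choose its own predictor. Uncertainty about cut points and uncertainty about predictors therefore compete for the same splits. We resolve this competition for independent predictors and obtain the minimax risk with its constant.

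\subsection*{Related Work}

For one predictor, Gao, Han and Zhang \cite{ghz} give the minimax rate: $n^{-1}\log\log n$ for two steps and $n^{-1}K\log(en/K)$ for $K\geq3$ steps. Verzelen et al.\ \cite{verzelen} study detection and localization of the jumps with multiscale penalties. For several predictors, risk bounds for optimal trees are given in \cite{donoho,chatterjee} on lattices and in \cite{xu} for random designs. Posterior concentration rates for Bayesian trees and forests are given in \cite{rvdp,saha,jeong}. None of these results identifies the constant in the minimax risk. Such constants are known for sparse vectors \cite{djhs} and for sparse linear regression \cite{slope}.

Several of our tools are borrowed. Local entropy is due to Le Cam and Birg\'e \cite{lecam,birge}, and priors on nets appear in \cite{ggv}. Rounding an endpoint at a precision proportional to a length is standard in multiscale detection \cite{adh}, and cutting a tree into small clusters is standard in the theory of algorithms \cite{fred}. Our estimator is a Gaussian form of the progressive mixture \cite{yb,catoni}. We analyze it with the known identity between Kullback--Leibler risk and integrated quadratic risk \cite{glx,verdu}. Related oracle inequalities for tempered mixtures are in \cite{lb}. The lower bound uses the change of measure behind the strong converse of information theory. The main new ingredient is a local entropy bound for trees that has the correct leading term.

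\subsection*{Our Contributions}

We attach to a tree its \emph{repetition number} $\nu$. This is the largest number of disjoint pairs of splits such that the two splits in a pair use the same predictor and lie on one root-to-leaf path. The complexity that governs estimation is
\begin{equation}\label{eq:psi}
\Psi(K,\nu)=2(K-1)\log p+2\nu\log_+\frac{n}{Kp}.
\end{equation}
Throughout, the predictors are independent and uniform, the noise is standard Gaussian, and the regression function has a known bound.

Theorem \ref{thm:oracle} is a non-asymptotic oracle inequality. Its estimation term is $\Psi(K,\nu)/n$, plus a remainder that depends on $n$ and $p$ only through $n^{-1}K\log\log(pn)$. It holds for one estimator, simultaneously for all trees and forests.

Theorem \ref{thm:minimax} gives the matching lower bound under the growth conditions (A1)--(A3). Taking $\nu=\lfloor(K-1)/2\rfloor$ gives the formula in the abstract. When $K$ is large, the risk per split is $n^{-1}\{\log p+\log\max(p,n/K)\}$.

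\subsection*{Notation}

We write $\log_+x=\max(0,\log x)$. The letter $C$ denotes absolute constants whose value may change. A function is identified, when convenient, with its vector of values at the design points. Then $|f|$ and $\langle f,g\rangle$ are the Euclidean norm and inner product, and $\|f\|_n^2=|f|^2/n$. For $U\subset[0,1]^p$ we put $\|f\|_U^2=n\int_Uf^2$, and we write $\|f\|_*$ when $U=[0,1]^p$. Expectations are over both the design and the noise.

\section{Bayesian Tree Regression}

We observe $(X_i,Y_i)$, $i=1,\dots,n$, with $n\geq8$ and
\[
Y_i=f_0(X_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1).
\]

\begin{assumption}[Independent Predictors]\label{ass}
The $X_i$ are independent and uniform on $[0,1]^p$, and independent of the errors. The function $f_0$ is measurable and bounded in absolute value by a known $B\geq1$.
\end{assumption}

By the probability integral transform, this covers independent predictors with known continuous marginals. We fix
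\[
\eta=\frac1{\log(pn)}\leq\frac12,\qquad \Lambda=\frac B\eta=B\log(pn),\qquad G=\lceil 8n^2\Lambda^2\rceil .
\]
Note that $\log(pG)\leq C\Lambda$.

\subsection{Trees, Forests and Repeated Splits}

Each internal node $v$ of a binary tree is a \emph{split}. It has a predictor $j_v$ and a cut point $t_v\in[0,1]$, and it sends $x$ to the left if $x_{j_v}\leq t_v$. Each leaf has a height. Leaves that no point reaches are allowed and have height zero. A \emph{forest} is a sum of trees.

\begin{definition}[Repetition Number and Order]
Two distinct splits of a forest are \emph{linked} if they use the same predictor and either lie on a common root-to-leaf path or belong to different trees. The \emph{repetition number} is the largest number of disjoint linked pairs. The \emph{order} of a tree is the largest number of distinct predictors on a root-to-leaf path.
\end{definition}

\begin{definition}[Shells]
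Let $2\leq K\leq n$, $0\leq\nu\leq(K-1)/2$ and $1\leq D\leq K$ be integers. For $D<K$, the shell $\F(K,\nu,D)$ consists of the functions bounded by $B$ that are trees with at most $K-1$ splits, repetition number at most $\nu$ and order at most $D$. The shell $\F(K,\nu,K)$ consists of the functions bounded by $B$ that are forests with at most $K-1$ splits in total and repetition number at most $\nu$.
\end{definition}

The class of all trees with at most $K$ leaves that are bounded by $B$ is the shell with $\nu=\lfloor(K-1)/2\rfloor$ and $D=\min(p,K-1)$.

We will use the following observation twice. Suppose that a finite set containing $0$ and $1$ is given on each axis, and that all cut points of a forest $f$ are rounded down to these sets. The new forest takes at $x$ the value that $f$ takes at $x$ rounded up. It is therefore still bounded by $B$, and it differs from $f$ only on the slabs swept by the cut points.

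Call a forest a \emph{grid forest} if its cut points are multiples of $1/G$. By the observation, each $f\in\F(K,\nu,D)$ has a grid version $f'$ in the same shell with
\begin{equation}\label{eq:grid}
\|f-f'\|_*^2\leq 4B^2nK/G\leq\eta^2K .
\end{equation}

\subsection{Counting Trees in a Neighborhood}

We count only trees that are close to one another. The first lemma treats a small number of splits, on a region of the kind that arises when a large tree is cut into pieces.

\begin{lemma}\label{lem:small}
Let $1\leq k\leq n$ and $0\leq\nu\leq k/2$. Let $U$ be a box with at most $k+1$ boxes removed, all with endpoints at multiples of $1/G$. Let $\Set$ be a set of grid forests bounded by $B$, with at most $k$ splits and repetition number at most $\nu$. If $\Set$ has $\|\cdot\|_U$-diameter at most $R$, then it can be covered by
\[
\exp\left\{k\log p+\nu\log_+\frac{n\,\vol(U)}{p}+Ck\log\big(k\Lambda(2+R)\big)\right\}
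\]
balls of $\|\cdot\|_U$-radius $3\eta$.
\end{lemma}

\begin{proof}
Fix $g\in\Set$. We replace each $f\in\Set$ by approximations $f^{(1)}$ and $f^{(2)}$, and then count the possible results.

\paragraph{Absolute rounding.}
Put $\omega=1/(4nk\Lambda^2)\geq2/G$. On axis $j$, choose a set $\Gamma_j$ of multiples of $1/G$, containing $0$ and $1$, such that the part of $U$ between consecutive points has volume at most $\omega$. A greedy choice makes all these volumes but the last at least $\omega/2$. Hence $\Gamma_j$ has at most
\[
N=10k\Lambda^2\max\{1,n\,\vol(U)\}
\]
points. Let $f^{(1)}$ be $f$ with its cut points rounded down to the $\Gamma_j$. Then $\|f-f^{(1)}\|_U^2\leq4B^2nk\omega=\eta^2$. From now on, $t_v$ denotes the cut points of $f^{(1)}$.

\paragraph{Relative rounding.}
The \emph{anchors} on an axis are $0$, $1$, the cut points of $g$ on that axis, and the endpoints of the boxes that define $U$. There are at most $9k$ of them. Let $d_v$ be the distance from $t_v$ to the nearest anchor on its axis or cut point of a split linked to $v$. Thus $d_v=0$ or $1/G\leq d_v\leq1$.

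Let $v$ \emph{point} to an anchor or linked split that attains this distance. If $v$ points to a split $u$, then $d_u\leq d_v$. Following pointers leads to an anchor or to a cycle of length at least two. In each cycle we choose one split and call it a \emph{leader}.

Put $\delta=\{\eta/(4k(R+1))\}^2$. If $v$ is a leader or $d_v=0$, let $t'_v=t_v$. Otherwise, let $s_v$ be the largest power of two not exceeding $d_v$, and let $t_v'$ be $t_v$ rounded down to a multiple of $\delta s_v$. Let $f^{(2)}$ be the forest with the cut points $t'_v$ and the same heights. We claim that
\begin{equation}\label{eq:move}
\|f^{(2)}-f^{(1)}\|_U\leq\eta .
\end{equation}

Move the cut points one at a time, and let $h$ be the current forest minus $g$, multiplied by $\1_U$. Suppose that $t_v$ is about to move. A split $u$ linked to $v$ has moved by at most $\delta d_u\leq\delta|t_u-t_v|$, so its cut point is still at least $d_v/2$ away from $t_v$.

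Take a line parallel to axis $j_v$, and on it the open window of radius $d_v/2$ around $t_v$. On this window $g$ and $\1_U$ are constant. So is the outcome of every split that is linked to $v$ or uses another predictor. If no point of the window reaches $v$, the move changes nothing on the line. Otherwise all its points reach $v$, and $h$ takes constant values $h_-$ and $h_+$ on the two halves of the window. The move replaces one value by the other on an interval of length at most $\delta d_v$. The integral of the squared change along the line is at most
\[
\delta d_v(h_+-h_-)^2\leq4\delta\cdot\frac{d_v}2(h_-^2+h_+^2)\leq4\delta\int_{\text{line}}h^2 .
\]
Thus each move changes $h$ by at most $2\sqrt\delta\,\|h\|_U$. Initially $\|h\|_U\leq R+1$. The total change is at most $\{(1+2\sqrt\delta)^k-1\}(R+1)\leq4k\sqrt\delta(R+1)=\eta$, which is \eqref{eq:move}.

\paragraph{Counting the splits.}
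There are at most $C^k$ shapes for the forest, after trees without splits are absorbed into another tree. There are at most $(k+2)^k$ ways to say, for each split, whether it is a leader, points to an anchor, or points to a specified other split. Fix these choices. Suppose there are $a$ leaders and $b$ splits that point to anchors. The leaders and their targets form disjoint linked pairs, and none of their members points to an anchor. Hence
\begin{equation}\label{eq:budget}
a\leq\nu,\qquad 2a+b\leq k .
\end{equation}
A leader has at most $pN$ choices of predictor and cut point. A split that points to an anchor has at most $9kp$ choices of predictor and anchor. By \eqref{eq:budget}, the number of these choices is at most
\[
(pN)^a(9kp)^b\leq(9k)^k\,p^k\max(1,N/p)^\nu .
\]

We now determine the splits that are not leaders, working backwards along the pointers. Such a split $v$ has the predictor of its target. If $d_v=0$, then neither $v$ nor its target has moved, so $t'_v$ is known. If $d_v>0$, there are at most $2+\log_2G$ choices of $s_v$. The point $t'_v$ is a multiple of $\delta s_v$ within $(1+2\delta)d_v\leq4s_v$ of the final position of the target, which leaves at most $9/\delta$ choices. Altogether, the number of possible configurations of splits of $f^{(2)}$ is bounded by an expression of the form stated in the lemma.

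\paragraph{Heights.}
For a fixed configuration, $f^{(2)}$ lies in a linear space of dimension at most $k+1$, and $\|f^{(2)}-g\|_U\leq R+2$. Such a set can be covered by $\{1+(4R+8)/\eta\}^{k+1}$ balls of radius $\eta$. Since $\|f-f^{(2)}\|_U\leq2\eta$, the lemma follows.
\end{proof}

The remainder in Lemma \ref{lem:small} contains $k\log k$, which is too large when the number of splits is a power of $n$. For a single tree, it can be reduced by cutting the tree into clusters.

\begin{lemma}\label{lem:large}
A set $\Set$ of grid members of $\F(K,\nu,D)$ with $\|\cdot\|_*$-diameter at most $R$ can be covered by
\[
\exp\left\{\tfrac12\Psi(K,\nu)+CK\log\big(D\Lambda(1+R^2/K)\big)\right\}
\]
balls of $\|\cdot\|_*$-radius $3\eta\sqrt K$.
\end{lemma}

\begin{proof}
For $D=K$, apply Lemma \ref{lem:small} with $k=K-1$ and $U=[0,1]^p$. Terms of order $K\log K$ are absorbed in the remainder.

Let $D<K$ and put $k_0=\lceil D\log(pG)\rceil\leq CD\Lambda$. We may assume that each tree has at least one split. Visit its splits from the bottom up. Whenever the subtree starting at the current split contains at least $k_0$ unassigned splits, make them a cluster. Any splits left at the end form one more cluster. Each cluster is connected and has at most $2k_0$ splits. At most $K/k_0$ clusters do not contain the root.

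Let cluster $i$ have $k_i$ splits and repetition number $\nu_i$. Then $\sum_ik_i\leq K-1$ and $\sum_i\nu_i\leq\nu$. Its \emph{box} is the set of points that reach its top split. Let $U_i$ be this box minus the boxes of the clusters directly below it, of which there are at most $k_i+1$. The sets $U_i$ partition the cube. On $U_i$, the function agrees with the tree formed by cluster $i$, with height zero at the exits to other clusters.

The \emph{skeleton} of the tree records, for each cluster, its box, its parent cluster, $k_i$ and $\nu_i$. A box constrains at most $D$ predictors. So a cluster that does not contain the root has at most $\{p(G+1)^2\}^Dn^3\leq(pG)^{6D}$ descriptions. By the choice of $k_0$, there are at most $e^{CK}$ skeletons.

Fix a skeleton and some $g\in\Set$. Classify the members $f$ with this skeleton by the integers $r_i=\lceil\|f-g\|_{U_i}^2\rceil$. There are fewer than $K$ clusters and $\sum_ir_i\leq R^2+K$, so there are at most $\{e(2+R^2/K)\}^K$ classes. Within a class, the trees formed by cluster $i$ have $\|\cdot\|_{U_i}$-diameter at most $2\sqrt{r_i}$. Apply Lemma \ref{lem:small} on each $U_i$ and combine the centers. This gives a cover of radius $3\eta\sqrt K$ whose size has logarithm at most
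\[
(K-1)\log p+\sum_i\nu_i\log_+\frac{n\,\vol(U_i)}p+CK\log(k_0\Lambda)+C\sum_ik_i\log(1+r_i).
\]
For the second term, we use $\nu_i\leq k_0$ and
\[
\log_+\frac{n\,\vol(U_i)}p\leq\log_+\frac n{Kp}+\log k_0+\frac{K\,\vol(U_i)}{k_0}.
\]
That term is therefore at most $\nu\log_+\{n/(Kp)\}+K\log k_0+K$. For the last term, Jensen's inequality gives
\[
\sum_ik_i\log(1+r_i)\leq K\log\Big(1+\frac1K\sum_ik_ir_i\Big)\leq K\log\{1+2k_0(1+R^2/K)\}.
\]
Summing over skeletons and classes completes the proof.
\end{proof}

\subsection{Prior on Trees and Forests}

For each shell, let $\Net(K,\nu,D)$ be a maximal set of its grid members with pairwise $\|\cdot\|_*$-distances greater than $6\eta\sqrt K$. This set is finite. By \eqref{eq:grid}, every member of the shell is within $7\eta\sqrt K$ of it. We measure how crowded the net is by
\[
Z(K,\nu,D)=\sup_{g\in L_2}\ \sum_{f\in\Net(K,\nu,D)}\exp\left(-\frac{\|f-g\|_*^2}{8\Lambda^2}\right).
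\]

\begin{definition}[Prior]\label{def:prior}
The prior is supported on the disjoint union of the nets. It gives each $f\in\Net(K,\nu,D)$ a mass proportional to
\[
w(f)=\{4^KZ(K,\nu,D)\}^{-1/(1-\eta)} .
\]
\end{definition}

Thus a tree is charged for the number of competitors that can lie near it. The total size of its shell does not enter. Since $\sum_{K\geq2}K^24^{-K}<1$, we have
\begin{equation}\label{eq:kraft}
\sum_fw(f)^{1-\eta}\exp\left(-\frac{\|f-g\|_*^2}{8\Lambda^2}\right)\leq1\qquad\text{for every } g\in L_2.
\end{equation}

\begin{lemma}\label{lem:Z}
We have $\log Z(K,\nu,D)\leq\frac12\Psi(K,\nu)+CK\log(D\Lambda)$.
\end{lemma}

\begin{proof}
A ball of radius $3\eta\sqrt K$ contains at most one net point. By Lemma \ref{lem:large}, for each integer $l\geq1$, the number of net points with $\|f-g\|_*^2\leq8\Lambda^2Kl$ is at most $\exp\{\frac12\Psi(K,\nu)+CK\log(D\Lambda)\}\,l^{CK}$. It remains to note that
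\[
\sum_{l\geq1}l^{CK}e^{-(l-1)K}\leq\Big(\sum_{l\geq1}l^Ce^{-(l-1)}\Big)^K .\qedhere
\]
\end{proof}

Our estimator averages posterior means over noisier copies of the data. Let $\xi$ be an independent standard normal vector, and put $Y^{(s)}=Y+\sqrt{1/s-1}\,\xi$ for $0<s\leq1$. These responses have noise variance $1/s$. Let $\bar f_s$ be the mean of the corresponding posterior, which is proportional to $w(f)\exp(-s|Y^{(s)}-f|^2/2)$. We define
\begin{equation}\label{eq:est}
\hat f=\frac1{1-\eta}\int_\eta^1\E\big[\bar f_s\mid X,Y\big]\,ds .
\end{equation}
Apart from the data, $\hat f$ depends only on $n$, $p$ and $B$.

\section{Main Results}

We first bound the risk of $\hat f$ by the complexity \eqref{eq:psi}. We then show that no estimator does better.

\subsection{An Oracle Inequality}

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Under Assumption \ref{ass}, for every shell and every $f\in\F(K,\nu,D)$,
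\[
\E\|\hat f-f_0\|_n^2\leq\left(1+\frac4{\log(pn)}\right)\int(f-f_0)^2+\frac{\Psi(K,\nu)+CK\log\{DB\log(pn)\}}n .
\]
\end{theorem}

We make two comments before the proof. First, $f_0$ need not be a step function, and the theorem has no growth conditions. Second, it improves the usual order $K\log(pn)/n$ when $p$ is moderate and repetitions are few. If $f_0$ is a tree that never uses a predictor twice on a path, then $\nu=0$ and the risk is at most $CK\log(pB\log n)/n$. This holds however unbalanced the leaves are.

\begin{proof}
Write $\Delta_f=f-f_0$, let $z$ be a standard normal vector independent of the design, and put
\[
S_s=\sum_fw(f)\exp\big(\sqrt s\,\langle\Delta_f,z\rangle-s|\Delta_f|^2/2\big),\qquad \Phi(s)=\E\log S_s .
\]
Given the design, $Y^{(s)}$ is distributed as $f_0+z/\sqrt s$. The terms of $S_s$ are then proportional to the posterior weights. Denote averages with these weights by $[\,\cdot\,]_s$. The sum is finite, so we may differentiate and use Gaussian integration by parts:
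\[
\Phi'(s)=\frac{\E\langle[\Delta]_s,z\rangle}{2\sqrt s}-\frac{\E[\,|\Delta|^2]_s}2
=\frac{\E[\,|\Delta|^2]_s-\E|[\Delta]_s|^2}2-\frac{\E[\,|\Delta|^2]_s}2
=-\frac12\E|\bar f_s-f_0|^2 .
\]
Jensen's inequality applied to \eqref{eq:est} gives
\begin{equation}\label{eq:ends}
\E|\hat f-f_0|^2\leq\frac{2\{\Phi(\eta)-\Phi(1)\}}{1-\eta}.
\end{equation}

\paragraph{The endpoint $s=\eta$.}
By subadditivity of $x\mapsto x^{1-\eta}$ and integration over $z$,
\[
\E S_\eta^{1-\eta}\leq\sum_fw(f)^{1-\eta}\,\E e^{-\eta^2(1-\eta)|\Delta_f|^2/2}\leq\sum_fw(f)^{1-\eta}\,\E e^{-\eta^2|\Delta_f|^2/4}.
\]
We have $\eta^2\Delta_f(X_i)^2/4\leq B^2$, and $1-e^{-x}\geq x/(2B^2)$ for $0\leq x\leq B^2$. By independence of the $X_i$, the last expectation is at most $\exp\{-\|\Delta_f\|_*^2/(8\Lambda^2)\}$. Now \eqref{eq:kraft} gives $\E S_\eta^{1-\eta}\leq1$, and hence $\Phi(\eta)\leq0$.

\paragraph{The endpoint $s=1$.}
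Given $f$ as in the theorem, take $f'\in\Net(K,\nu,D)$ with $\|f-f'\|_*\leq7\eta\sqrt K$. Keep only its term in $S_1$. By Lemma \ref{lem:Z},
\[
-2\Phi(1)\leq\|f'-f_0\|_*^2+2\log\frac1{w(f')}\leq(1+\eta)\|f-f_0\|_*^2+49K+\frac{\Psi(K,\nu)+CK\log(D\Lambda)}{1-\eta}.
\]

\paragraph{Conclusion.}
Insert both bounds in \eqref{eq:ends} and divide by $n$. The result follows from $(1+\eta)/(1-\eta)\leq1+4\eta$, from $(1-\eta)^{-2}\leq1+6\eta$, and from $\eta\Psi(K,\nu)\leq2K$.
\end{proof}

If the truth is a tree, the averaging over noise levels can be avoided, at the cost of a prior that is not explicit.

\begin{corollary}[An Ordinary Posterior Mean]\label{cor:bayes}
There is a prior on single trees, depending only on $n$, $p$ and $B$, whose posterior mean has risk no larger than that of $\hat f$ at every tree $f_0$ that has at most $n$ leaves and is bounded by $B$.
\end{corollary}

\begin{proof}
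These trees are parametrized by a finite union of compact cubes, continuously in $L_2$. For an estimator $T$ with values in $[-B,B]^n$, let $\rho(f,T)=\E_f|T-f|^2$. This is continuous in $f$, since the loss is bounded and Lipschitz and the law of the data is continuous in total variation.

The payoff $\int\{\rho(f,T)-\rho(f,\hat f)\}\,d\pi(f)$ is convex in $T$. It is continuous and affine in $\pi$, which ranges over a compact convex set. Under these conditions, Fan's minimax theorem \cite{fan} states that $\max_\pi\inf_T=\inf_T\max_\pi$. Let $V$ be this value and $\pi^*$ a maximizer. Taking $T=\hat f$ shows that $V\leq0$.

Choose $T_l$ with $\sup_f\{\rho(f,T_l)-\rho(f,\hat f)\}\to V$. The $\pi^*$-Bayes risk of $T_l$ then tends to the minimal one. Hence $T_l$ tends to the posterior mean $T^*$ in mean square under the marginal law of the data. Every $P_f$ is absolutely continuous with respect to that law. By bounded convergence, $\rho(f,T^*)=\lim_l\rho(f,T_l)\leq\rho(f,\hat f)+V$.
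\end{proof}

\subsection{The Exact Minimax Risk}

We now let $p$, $B$, $K$, $\nu$ and $D$ depend on $n$, and we write
\[
m=n/K,\qquad L=\log(pm).
\]
The growth conditions are:
\begin{enumerate}[label=(A\arabic*)]
\item $K\log(2p)=o(n)$;
\item $\log\{DB\log(pn)\}=o(L)$;
\item $D\geq\min\{p,\,K-1,\,\lfloor2\log_2n\rfloor\}$.
\end{enumerate}
Condition (A1) makes the risk tend to zero. Condition (A2) makes the remainder in Theorem \ref{thm:oracle} negligible. Condition (A3) ensures that the shell contains the least favorable trees.

\begin{theorem}[Exact Minimax Risk]\label{thm:minimax}
Under Assumption \ref{ass} and \textup{(A1)--(A3)}, as $n\to\infty$,
\[
\inf_T\sup_{f_0\in\F(K,\nu,D)}\E\|T-f_0\|_n^2=\frac{\Psi(K,\nu)+o(KL)}n ,
\]
where the infimum is over all estimators. The maximal risk of $\hat f$ has the same expansion. In particular, if $K\geq3$ and $\nu=\lfloor(K-1)/2\rfloor$, both are equal to
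\[
(1+o(1))\,\frac2n\left\{(K-1)\log p+\left\lfloor\frac{K-1}2\right\rfloor\log_+\frac n{Kp}\right\}.
\]
\end{theorem}

Three special cases show the scope of the last formula. In each, $B$ is at most a power of $\log n$, (A1) holds, and $c>0$ is fixed.

First, let $p=n^{o(1)}$ and $K\leq n^{1-c}$. The formula applies to all $K$-leaf trees and reduces to $2\lfloor(K-1)/2\rfloor\log(n/K)/n$. The dimension has no first-order effect.

Second, let $K=(pn)^{o(1)}$, with no further condition on $p$. The formula applies to all $K$-leaf trees and to all forests with $K-1$ splits. In this range, ensembles are no harder to estimate than single trees.

Third, let $K\leq n^{1-c}$, with no further condition on $p$. The formula applies to $K$-leaf trees of order at most $2\log_2n$. Here $K$ and $p$ may both be powers of $n$, on either side of the transition $p=n/K$.

\begin{proof}
The upper bound is Theorem \ref{thm:oracle} with $f=f_0$, together with (A2). We always have $2\nu L\leq\Psi(K,\nu)\leq2KL$. Since $\lfloor(K-1)/2\rfloor\geq K/4$ for $K\geq3$, the last assertion follows from the first.

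For the lower bound, fix $\epsilon\in(0,1/4)$. It suffices to show that every subsequence has a further subsequence along which some prior on the shell has Bayes risk
\begin{equation}\label{eq:goal}
\inf_T\E|T-f|^2\geq\Psi(K,\nu)-C\epsilon KL-o(KL).
\end{equation}
We may thus assume that $K$ is constant or tends to infinity, and that each of the inequalities $\log p\leq\epsilon L$ and $p\leq m$ holds for all $n$ or for none. By (A1), $m\to\infty$ and $L=o(m)$.

We divide the cube into $Q\leq K$ boxes of equal volume, called \emph{blocks}. Each block receives at most $k$ \emph{features}, where $k$ does not depend on $n$. Feature $v$ is a slab $S_\theta$ of the block, with $\theta$ drawn uniformly from a set $\Theta_v$ of $M_v$ candidates. All draws are independent. The candidates of feature $v$ share the value $\ell_v=n\,\vol(S_\theta)$. Below, $q>0$ is a small constant that depends only on $\epsilon$ and $k$.

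\paragraph{Construction when $\log p\leq\epsilon L$.}
If $\nu=0$, then \eqref{eq:goal} is trivial. Otherwise, the blocks are $Q=\nu$ equal intervals of the first predictor, and $k=1$. The candidates in a block are $\lfloor m/L^2\rfloor$ disjoint subintervals with $\ell_v=L^2$. A linear combination of the indicators of the chosen slabs is a tree of order one with at most $2\nu$ splits, so its repetition number is at most $\nu$. Summing over all features in all blocks,
\begin{equation}\label{eq:entropy}
2\sum_v\log M_v\geq\Psi(K,\nu)-C\epsilon KL-o(KL).
\end{equation}

\paragraph{Construction when $\log p>\epsilon L$.}
By (A2), $p/\log n\to\infty$. If $K$ is constant, take $Q=1$ and $k=K-1$. Otherwise, fix an even $k\geq1/\epsilon$ and take $Q=\lfloor K/(k+1)\rfloor$. Form the blocks with a tree of depth $\lceil\log_2Q\rceil$ that uses predictor $l$ at level $l$. From the other predictors, form $k$ disjoint groups of size $\lfloor p/(2k)\rfloor$. The $v$th feature of a block $W$ has candidates $W\cap\{x_j\in I\}$ with $j$ in group $v$. There are two types of feature.
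\begin{itemize}
\item A \emph{single} has $I=[0,q]$ and uses one split. Here $\ell_v=qn/Q\geq qm$ and $\log M_v=\log p-o(L)$.
\item A \emph{double} uses two splits and occurs only if $p\leq m$. Its interval $I$ ranges over $\lfloor qm/L^2\rfloor$ disjoint subintervals of $[0,q]$ of length $L^2Q/n$. Here $\ell_v=L^2$ and $\log M_v=L-o(L)$.
\end{itemize}
Each block gets exactly $k$ splits. The total number of doubles is $a=\min(\nu,\lfloor Qk/2\rfloor)$ if $p\leq m$, and $a=0$ otherwise. Since $L=2\log p+\log(m/p)$,
\[
\sum_v\log M_v=Qk\log p+a\log_+(m/p)-o(KL).
\]
As $K-1-Qk\leq2\epsilon K$ for large $n$, \eqref{eq:entropy} holds again.

\paragraph{The random tree.}
In both constructions, for large $n$,
\begin{equation}\label{eq:sizes}
\epsilon L/2\leq\log M_v\leq L,\qquad \ell_v/L\to\infty .
\end{equation}
Put $E_v=2(1-\epsilon)\log M_v$ and $\varphi_\theta=\sqrt{E_v/\ell_v}\;\1_{S_\theta}$ for $\theta\in\Theta_v$. These heights tend to zero. For $S_\theta=W\cap\{x_j\in I\}$, let $\bar S_\theta=W\cap\{x_j\leq\sup I\}$. On a block with chosen candidates $\theta_1,\theta_2,\dots$, define
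\[
f=\sum_v\varphi_{\theta_v}\prod_{u<v}\big(1-\1_{\bar S_{\theta_u}}\big),\qquad f^\circ=\sum_v\varphi_{\theta_v}.
\]
In the first construction $f=f^\circ$. In the second, $f$ is the tree that removes $\bar S_{\theta_1},\bar S_{\theta_2},\dots$ from each block in turn, with one more split inside the removed part for each double. It has $Q-1+Qk\leq K-1$ splits. Its only linked pairs are the $a\leq\nu$ doubles. For large $n$, its order is at most $\lceil\log_2Q\rceil+k\leq2\log_2n$. By (A3), $f\in\F(K,\nu,D)$ in both cases.

\paragraph{The design.}
From now on we fix one block and restrict all vectors to its design points. All $o(1)$ terms are uniform over blocks and estimators. Consider the event that, for every feature $v$ and every $\theta\in\Theta_v$:
\begin{itemize}
\item the number of design points in $S_\theta$ is between $(1-\epsilon/4)\ell_v$ and $(1+\epsilon/4)\ell_v$;
\item for every candidate $\theta'$ in the block that uses a different predictor, $S_\theta\cap\bar S_{\theta'}$ contains at most $2q\ell_v$ design points.
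\end{itemize}
These counts are binomial, with means $\ell_v$ and at most $q\ell_v$. There are at most $2k^2e^{2L}$ of them. By Chernoff's bound and \eqref{eq:sizes}, the event has probability $1-o(1)$. We condition on a design for which it holds.

Distinct candidates on the same predictor are disjoint. Hence, for distinct $\theta,\theta'\in\Theta_v$,
\begin{equation}\label{eq:orth}
(1-\epsilon/4)E_v\leq|\varphi_\theta|^2\leq(1+\epsilon/4)E_v,\qquad \langle\varphi_\theta,\varphi_{\theta'}\rangle\leq3q\,|\varphi_\theta||\varphi_{\theta'}| .
\end{equation}
Moreover, $0\leq f^\circ-f\leq\sum_{u<v}\varphi_{\theta_v}\1_{\bar S_{\theta_u}}$, and each term of this sum has squared norm at most $2qE_v\leq4qL$. Therefore
\begin{equation}\label{eq:close}
|f-f^\circ|\leq k^2\sqrt{qL}.
\end{equation}
Let $f_{-v}$ be the function constructed without feature $v$. It does not depend on $\theta_v$, and it satisfies the analogue of \eqref{eq:close}. Thus $|f-f_{-v}|\leq|\varphi_{\theta_v}|+2k^2\sqrt{qL}$. By \eqref{eq:sizes} and \eqref{eq:orth}, for small enough $q$,
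\begin{equation}\label{eq:hidden}
|f-f_{-v}|^2\leq2(1-\epsilon/2)\log M_v .
\end{equation}

\paragraph{No estimator finds a feature.}
Let $T$ be any estimator, and define the events
\[
A_\theta=\big\{\langle T,\varphi_\theta\rangle>\sqrt{6q}\,|T||\varphi_\theta|\big\}.
\]
Suppose that $r\geq1$ of the events with $\theta\in\Theta_v$ occur together. The sum of the corresponding unit vectors $\varphi_\theta/|\varphi_\theta|$ has squared norm greater than $6qr^2$. By \eqref{eq:orth}, that squared norm is at most $r+3qr^2$. Hence $r<1/(3q)$.

Condition on all candidates other than $\theta_v$, in all blocks. Let $P_\theta$ be the law of $Y$ when $\theta_v=\theta$, and let $P_-$ be its law when feature $v$ is deleted. Under $P_\theta$, the variable $\log(dP_\theta/dP_-)$ is normal with mean $\frac12|f-f_{-v}|^2$ and variance $|f-f_{-v}|^2$. By \eqref{eq:hidden} and Chebyshev's inequality, it exceeds $(1-\epsilon/4)\log M_v$ with probability $o(1)$. It follows that
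\[
\frac1{M_v}\sum_{\theta\in\Theta_v}P_\theta(A_\theta)\leq M_v^{-\epsilon/4}\sum_{\theta\in\Theta_v}P_-(A_\theta)+o(1)\leq\frac{M_v^{-\epsilon/4}}{3q}+o(1)=o(1).
\]
The block has at most $k$ features. With probability $1-o(1)$, therefore, none of the events $A_{\theta_v}$ occurs.

\paragraph{Conclusion.}
Suppose that none occurs, and put $\Sigma=\sum_v|\varphi_{\theta_v}|^2$, with the sum over the block. The features are nonnegative, so $|f^\circ|^2\geq\Sigma$. By Cauchy--Schwarz, $\langle T,f^\circ\rangle\leq\sqrt{6qk\Sigma}\,|T|$. Hence
\[
|T-f^\circ|^2\geq|T|^2-2\sqrt{6qk\Sigma}\,|T|+\Sigma\geq(1-6qk)\Sigma .
\]
Together with \eqref{eq:sizes}, \eqref{eq:orth} and \eqref{eq:close}, this gives $|T-f|^2\geq(1-\epsilon)\sum_vE_v$ on the block, for small enough $q$. Take expectations and add over the blocks. The Bayes risk is at least $(1-o(1))\,2(1-\epsilon)^2\sum_v\log M_v$, now with the sum over all features. By \eqref{eq:entropy}, this proves \eqref{eq:goal}.
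\end{proof}

\begin{remark}
When $p>n/K$, the proof uses only singles. The shape, the cut points and the heights of the tree are then all fixed, and only the predictors are random. Beyond the transition, the whole first-order risk is thus the cost of choosing predictors.
\end{remark}

\begin{remark}
For shells of single trees, the posterior mean of Corollary \ref{cor:bayes} also attains the risk in Theorem \ref{thm:minimax}. Its prior does not depend on $K$, $\nu$ or $D$.
\end{remark}

\section{Discussion}

Under (A1)--(A3), we have found the first-order cost of not knowing the partition of a regression tree with independent predictors. It has a simple description. Two splits can hide two predictors, which takes $2\log p$ units of information, or one predictor and one cut point, which takes $\log p+\log(n/K)$ units. The least favorable trees take the larger option, and each unit adds $2/n$ to the risk.

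Several cases remain open. Condition (A2) excludes trees whose order is a power of $pn/K$ and forests whose size is such a power. For fixed $p$, it also excludes $K$ within a power of $\log n$ of $n$. We have not treated dependent predictors or the loss at new design points. Finally, our priors were designed for statistical optimality, and we give no efficient algorithm for them. The pointers in Lemma \ref{lem:small} suggest a practical prior in which a cut point is either drawn uniformly or placed at a log-uniform distance from an earlier one. We do not know whether such a prior attains the exact risk.

\small
\begin{thebibliography}{99}

\bibitem{cart} L.~Breiman, J.~H. Friedman, R.~A. Olshen, and C.~J. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{cgm98} H.~A. Chipman, E.~I. George, and R.~E. McCulloch. Bayesian CART model search. \emph{JASA}, 93:935--948, 1998.

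\bibitem{cgm10} H.~A. Chipman, E.~I. George, and R.~E. McCulloch. BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.}, 4:266--298, 2010.

\bibitem{vdpr} S.~van der Pas and V.~Ro\v{c}kov\'a. Bayesian dyadic trees and histograms for regression. In \emph{Advances in Neural Information Processing Systems 30}, 2017. arXiv:1708.00078.

\bibitem{ghz} C.~Gao, F.~Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.}, 48, 2020. arXiv:1705.06386.

\bibitem{verzelen} N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51, 2023. arXiv:2010.11470.

\bibitem{donoho} D.~L. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.}, 25:1870--1911, 1997.

\bibitem{chatterjee} S.~Chatterjee and S.~Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. \emph{Ann. Statist.}, 49, 2021. arXiv:1911.11562.

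\bibitem{xu} Z.~Xu, S.~Ghosh, and Y.~S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

\bibitem{rvdp} V.~Ro\v{c}kov\'a and S.~van der Pas. Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.}, 48, 2020. arXiv:1708.08734.

\bibitem{saha} V.~Ro\v{c}kov\'a and E.~Saha. On theory for BART. In \emph{AISTATS}, 2019. arXiv:1810.00787.

\bibitem{jeong} S.~Jeong and V.~Ro\v{c}kov\'a. The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2008.06620.

\bibitem{djhs} D.~L. Donoho, I.~M. Johnstone, J.~C. Hoch, and A.~S. Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B}, 54:41--81, 1992.

\bibitem{slope} W.~Su and E.~Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44:1038--1068, 2016.

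\bibitem{lecam} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem{birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.

\bibitem{ggv} S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem{adh} E.~Arias-Castro, D.~L. Donoho, and X.~Huo. Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory}, 51:2402--2425, 2005.

\bibitem{fred} G.~N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. \emph{SIAM J. Comput.}, 14:781--798, 1985.

\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

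\bibitem{catoni} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

\bibitem{glx} E.~I. George, F.~Liang, and X.~Xu. Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.}, 34:78--91, 2006.

\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56:3712--3720, 2010.

\bibitem{lb} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52:3396--3410, 2006.

\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\end{thebibliography}

\end{document}
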